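# The Optimal Cost of Asynchronous Multi Agent Active Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** In active search with region sensing, agents look for at most $k$ targets of strength $\mu$ among $n$ cells by taking noisy, normalized sums over rectangles. For a square grid in the plane, we prove that the minimax number of measurements needed to find every target with probability $1-\delta$ is, up to universal constants,

$$\frac{n}{\mu^2}\log\frac k\delta+k\log\Big(2+\frac{\sqrt n}{k}\Big)+\frac{k\log(n/k)}{\log\log\big(4+\min\{\mu^2k/n,\;n/k\}\big)}.$$

This holds at every sparsity $k\le n/2$ and every signal strength. It shows that bisection, which is optimal on a line, loses an unbounded factor in the plane. For strong signals we obtain the optimal rate in every fixed dimension. Finally, identical asynchronous agents attain these rates without a coordinator, for teams of up to $k^{1-\varepsilon}$ agents. They therefore match the best central planner up to a constant factor.

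## 1 Introduction

Active search is the task of locating a few targets, such as survivors or radiation sources, by choosing each measurement in light of the earlier ones. Region sensing, introduced by Ma, Garnett and Schneider [2], models an aerial sensor. It observes a whole rectangle at once, and the signal weakens as the rectangle grows. Ghods, Banerjee and Schneider [1] posed this problem for a team of asynchronous agents with no coordinator and proposed two Thompson sampling algorithms.

Their work raises two questions. First, can such a team search as efficiently as the best central planner? Their multi agent analysis treats one target, observed without noise one cell at a time. Second, does geometry change the cost of search? In their experiments, several targets are found faster in a planar grid than on a line with the same number of cells. They attribute this to the larger supply of regions.

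Both questions require knowing the optimal cost. We determine it in the plane and answer both in the affirmative. The main difficulty is the upper bound: for every arrangement of targets, we must find rectangles whose counts advance the search at many scales at once.

### 1.1 Contributions

- We determine the minimax cost of region sensing in dimensions one and two for all signal strengths, and in every fixed dimension for strong signals (Theorem 2).
- We introduce GRIP (Greedy Region sensing with Information Pinning), which extracts a doubly logarithmic number of bits per rectangle (Theorem 1). As a consequence, identifying a $k\times k$ permutation matrix from exact rectangle counts has randomized query complexity $\Theta(k\log k/\log\log k)$.
- We attain the same cost with $g$ asynchronous agents, up to an additive $g\log(2g)\,k^{o(1)}\log n$ (Theorem 3).

### 1.2 Related Work

Ma et al. [2] proved a bound of $\tilde O(n/\mu^2+k^2)$ for an information-greedy rule on a line and left the analysis of higher dimensions open. The CASS algorithm of Malloy and Nowak [3] senses dyadic intervals, which become rectangles when a grid is listed row by row. It gives $O((n/\mu^2)\log(k/\delta)+k\log(n/k))$, to our knowledge the best previous bound in any dimension. Lower bounds of the form of its first term are due to Arias-Castro, Candès and Davenport [4] and Castro [5]. If arbitrary subsets can be counted exactly, the problem becomes coin weighing, where a query yields order $\log k$ bits [6].

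Asynchronous Thompson sampling was analyzed for Gaussian processes by Kandasamy et al. [7]. Fraigniaud, Korman and Rodeh [8] studied exhaustive search by agents that do not communicate. Neither work addresses region sensing.

We use several known ideas. Our allocation of repeated measurements follows [3], and our greedy step follows [2]. Removing correlations by revealing random observations is the pinning argument of Montanari [9] and Raghavendra and Tan [10]. We combine it with a modular form of the Kolmogorov–Rogozin inequality [11]. Our boxes resemble fractional cascading [12] and the sampled range trees of Wei and Yi [13]. Our planar lower bound uses binary nets [14], whose abundance was exploited for space lower bounds in [13]. Choosing a random unfinished task is standard in Do-All computing [15].

**Notation.** We write $\log$ for the base-two logarithm, $\log^+z=\max\{0,\log z\}$ and $\mathrm{LL}(z)=\log\log(4+z)$. A rectangle is a product of integer intervals. It is dyadic if each side has the form $[i2^j,(i+1)2^j)$. Entropy, mutual information, relative entropy and total variation are $H$, $I$, $\mathrm{KL}$ and $\mathrm{TV}$. Implied constants depend only on the dimension $d$.

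## 2 Problem Formulation: Minimax Search with Region Sensing

The grid is $\{0,\dots,m-1\}^d$, where $m$ is a power of two and $n=m^d$. The unknown target set $S$ satisfies $|S|\le k$, with $1\le k\le n/2$. Sensing a rectangle $R_t$ returns

$$y_t=\mu\,\frac{|S\cap R_t|}{\sqrt{|R_t|}}+\epsilon_t,\qquad \epsilon_t\sim\mathcal N(0,1)\text{ independently}.\tag{1}$$

This is the unit-norm sensing model of [1, 2], with a common amplitude as in [2].

An algorithm knows $n$, $k$, $\mu$ and $\delta\in(0,1/4]$. It may be adaptive and randomized, and for every $S$ it must output $S$ with probability at least $1-\delta$. Let $T^\star$ be the infimum, over such algorithms, of the worst-case expected number of measurements. Define

$$\rho=\frac{\mu^2k}{n},\qquad \kappa=\min\Big\{\rho,\frac nk\Big\},\qquad
\Phi=\frac n{\mu^2}\log\frac k\delta+k\log\Big(2+\frac mk\Big)+\frac{k\log(n/k)}{\mathrm{LL}(\kappa)}.\tag{2}$$

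The quantity $T^\star$ is nondecreasing in $k$, and doubling $k$ changes $\Phi$ by at most a constant factor. We may therefore assume that $k$ is a power of two.

**Multi Agent Setting.** Each of $g$ agents takes one measurement at a time. Start and finish times are arbitrary and unknown to the agents, but are fixed independently of their choices and observations. An agent posts its result to everyone when it finishes. When it starts, it sees only the results posted so far.

All agents run the same program, using a common random seed and private coins. They have no identities and do not know $g$. The cost is the number of measurements started before the output is determined. A central planner can be simulated by a single agent, so its worst-case expected cost is at least $T^\star$.

## 3 Asynchronous Multi Agent Bisection

A *batched* algorithm issues a list of measurement requests, receives their answers, and then computes its next list. A team can execute it as follows.

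> **Algorithm 1: Asynchronous execution** (run by each free agent)
> 1. Reconstruct the current batch from the seed and the posted results, using the first posted answer to each request.
> 2. With private coins, choose a uniformly random unanswered request in that batch.
> 3. Take the measurement and post it with the label of the request.

**Lemma 1.** *If the batched algorithm makes $W$ requests in $Q$ batches, then Algorithm 1 has the same output distribution and expected cost at most $2\,\mathbb EW+g(1+\ln g)\,\mathbb EQ$.*

See Appendix C for the proof. It remains to design a search with few requests and few batches.

### 3.1 Bisection with Careful Counts

Starting from the whole grid, repeatedly halve the first side that is longer than one. We call the resulting rectangles *blocks*. A block has *depth* $i$ if its volume is $(n/k)2^{-i}$, where $0\le i\le D:=\log(n/k)$.

A *careful count* of a block of depth $i$ averages

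$$r_i=\Big\lceil \frac{8n}{k\mu^2}\,2^{-i}\ln\frac{8k^22^i}{\delta}\Big\rceil\tag{3}$$

measurements, rescales, and rounds to an integer. By the Gaussian tail bound, it is wrong with probability at most $\delta/(4k^22^i)$.

Bisection first counts the $k$ blocks of depth zero. Each later step carefully counts one half of every occupied block and obtains the other half by subtraction. The total cost is $O((n/\mu^2)\log(k/\delta)+kD)$.

**The Failure Mode of Aligned Regions.** In the plane, every algorithm that senses only dyadic rectangles needs $\Omega(kD)$ measurements, even without noise (Appendix B.2). This includes CASS and the spatial pyramids of [2]. Any improvement must use rectangles that cut across the dyadic hierarchy.

## 4 Our Proposed Algorithms: GRIP and Staged GRIP

### 4.1 GRIP: Greedy Region Sensing with Information Pinning

We first solve a noiseless subproblem. For an integer $h\ge20$, set

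$$\lambda=2^h,\qquad \ell=\lambda^{40},\qquad w=2^\ell,\qquad s=w^2.\tag{4}$$

Suppose that at most $s$ points lie in an array with $w$ columns, and that their rows are known. Bisection finds their columns with $s\ell$ queries. GRIP saves a factor of order $h=\frac1{40}\log\log w$.

The count in a rectangle $[0,u)\times[0,v)$ is a sum of many terms, one for each segment of the binary expansion of $u$. If enough terms are uncertain and nearly independent, their sum has entropy $\Omega(h)$. GRIP asks such informative queries whenever they exist, and uses a few random queries to remove dependence among the terms.

> **Algorithm 2: GRIP** (for a given prior; details in Appendix A)
> 1. At a sequence of scales, cover the points by boxes holding at most $\lambda$ points each.
> 2. In each of $\lambda^3$ epochs, build a distribution $\nu$ of corners from the posterior, and repeat $\lambda^{19}$ times:
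>    - *Greedy:* while some rectangle count has posterior entropy at least $h/8$ bits, query it.
>    - *Pin:* query a small collection of rectangles sampled using $\nu$.
> 3. Finish with a binary search that favors the likely positions.

**Theorem 1.** *Let $X$ be a nonnegative integer array with $w$ columns and total sum at most $s$. Suppose its row sums are known and are at most $\lambda$. There is a randomized algorithm that always recovers $X$ and, for every such $X$, uses $O(s\ell/h)$ exact rectangle sums in expectation.*

The proof is in Appendix A. The minimax theorem removes the prior, and we also call the resulting algorithm GRIP.

### 4.2 Staged GRIP: Searching the Whole Grid

If $k\le\sqrt m$ or $\log\kappa<2^{1600}$, we use bisection alone. Otherwise let $h\ge20$ be the largest integer for which $\ell^2\le\log\kappa$. Then

$$h=\Theta(\mathrm{LL}(\kappa)),\qquad \ell h\le D,\qquad s^2\le\rho,\qquad s\le2^{O(\sqrt{\log k})}.\tag{5}$$

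A *stage* consists of $\ell$ consecutive halvings of one coordinate $t\ge2$, starting from a side length of at least $ms/k$. We pack as many disjoint stages as possible into the $D$ halvings. At most $d(\log^+(m/k)+3\ell)$ halvings remain, and these are done by bisection.

At the start of a stage, blocks with the same $t$-th side form a *slab*. There are at most $k/s$ slabs. Within a slab, the blocks in lexicographic order serve as rows. The $w$ sub-blocks of each block serve as columns. An interval of rows times an interval of columns is a disjoint union of at most $2d$ rectangles of the grid.

> **Algorithm 3: One stage of Staged GRIP**
> 1. Call a block *crowded* if it holds more than $\lambda$ targets. Resolve the crowded blocks by $\ell$ bisection steps, and subtract their targets from later answers in this stage.
> 2. Greedily divide each slab into groups of consecutive rows, each with at most $s$ remaining targets and volume at most $sn/k$.
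> 3. Run GRIP in all groups in parallel, for at most $s\ell$ queries each. Answer a query by measuring each of its rectangles once and rounding the estimated count.
> 4. If a run returns a nonnegative array with the right row sums, check its positive entries by careful counts. If the run or a check fails, resolve that group by bisection.

The search gives up if it ever accepts a negative block count or counts totalling more than $k$.

#### 4.2.1 Theoretical Bounds

**Theorem 2 (single agent).** *Staged GRIP shows that $T^\star=O(\Phi)$ in every fixed dimension. Moreover:*

1. *For $d\in\{1,2\}$, we have $T^\star=\Theta(\Phi)$ for all $n,k,\mu,\delta$ as in Section 2.*
2. *For $d\ge3$, the lower bound holds with $\mathrm{LL}(n/k)$ in place of $\mathrm{LL}(\kappa)$. In particular, $T^\star=\Theta(\Phi)$ whenever $\mu\ge n/k$.*

See Appendix B for the proof. To compare geometries, fix $\delta$ and let $k=n^\alpha$ with $0<\alpha<1$. The plane is cheaper than the line by an unbounded factor exactly when $\alpha\ge1/2$ and $\rho\to\infty$. For $\mu\ge n/k$ the rates are as follows.

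| Search space | $\alpha<1/2$ | $\alpha\ge1/2$ |
|---|---|---|
| Line | $k\log n$ | $k\log n$ |
| Plane, dyadic rectangles only | $k\log n$ | $k\log n$ |
| Plane, all rectangles | $k\log n$ | $k\log n/\log\log n$ |

**Theorem 3 (multi agent).** *For every $g$ and every schedule, Staged GRIP executed by Algorithm 1 finds $S$ with probability at least $1-\delta$, at expected cost*

$$O(\Phi)+g\log(2g)\,2^{O(\sqrt{\log(2k)})}\log n.$$

*For any fixed $\varepsilon>0$ and $g\le k^{1-\varepsilon}$, this is $O_\varepsilon(\Phi)$.*

See Appendix C for the proof.

**Remark.** Suppose that $d\le2$, each measurement takes between one and two time units, and agents never idle. When $g\le k^{1-\varepsilon}$, the team finishes in expected time $O_\varepsilon(\Phi/g)$. Every central planner needs $\Omega(\Phi/g)$. Thus the speedup is linear relative to the best possible single agent algorithm.

## 5 Conclusions

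We have determined the cost of planar search with region sensing and shown that an asynchronous team attains it without a coordinator. Unaligned rectangles improve on bisection by a doubly logarithmic factor, and no larger improvement is possible.

Our results concern the number of measurements. GRIP has enormous constants and is not computationally efficient, so it does not explain the small experiments of [1]. For $d\ge3$ and weaker signals, our bounds can differ by a factor of up to $\mathrm{LL}(n/k)$. Closing that gap, handling unknown unequal amplitudes, and finding an efficient algorithm remain open.

## References

[1] R. Ghods, A. Banerjee, J. Schneider. Asynchronous multi agent active search. arXiv:2006.14718, 2020.

[2] Y. Ma, R. Garnett, J. Schneider. Active search for sparse signals with region sensing. AAAI, 2017.

[3] M. Malloy, R. Nowak. Near-optimal adaptive compressed sensing. *IEEE Trans. Inf. Theory*, 2014.

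[4] E. Arias-Castro, E. Candès, M. Davenport. On the fundamental limits of adaptive sensing. *IEEE Trans. Inf. Theory*, 2013.

[5] R. Castro. Adaptive sensing performance lower bounds for sparse signal detection and support estimation. *Bernoulli*, 2014.

[6] N. Bshouty. Optimal algorithms for the coin weighing problem with a spring scale. COLT, 2009.

[7] K. Kandasamy, A. Krishnamurthy, J. Schneider, B. Póczos. Parallelised Bayesian optimisation via Thompson sampling. AISTATS, 2018.

[8] P. Fraigniaud, A. Korman, Y. Rodeh. Parallel exhaustive search without coordination. STOC, 2016.

[9] A. Montanari. Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.*, 2008.

[10] P. Raghavendra, N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. SODA, 2012.

[11] B. Rogozin. An estimate for concentration functions. *Theory Probab. Appl.*, 1961.

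[12] B. Chazelle, L. Guibas. Fractional cascading I: A data structuring technique. *Algorithmica*, 1986.

[13] Z. Wei, K. Yi. The space complexity of 2-dimensional approximate range counting and combinatorial discrepancy. arXiv:1207.4382.

[14] H. Niederreiter. Point sets and sequences with small discrepancy. *Monatsh. Math.*, 1987.

[15] C. Georgiou, A. Shvartsman. *Do-All Computing in Distributed Systems*. Springer, 2008.

---

# Appendix

## A Derivation of GRIP and Proof for Theorem 1

Fix the row sums. There are finitely many inputs, and finitely many correct deterministic algorithms that never repeat a query. By the minimax theorem and continuity, it suffices to give an always-correct algorithm of expected cost $O(s\ell/h)$ for each prior of full support. Fix such a prior.

View $X$ as a multiset of $N\le s$ points, and let $N(R)$ be the number in $R$. We may assume $N\ge1$. Write each column $u\in[0,w)$ as $J=\lambda^{39}$ *digits* of $\lambda$ bits each. Let $u^{(j)}$ be $u$ with all digits after the first $j$ set to zero. The columns sharing their first $j$ digits form a *strip* of level $j$.

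### A.1 The Algorithm

**Boxes.** A box of level $j$ is a strip of level $j$ times an interval of rows. The boxes of each level will be disjoint, cover all points, and hold between $1$ and $\lambda$ points each. The boxes of level zero are the nonempty rows.

To build level $j+1$, split each box $B$ of level $j$ into *pieces* $B[a]$ according to the next digit $a$. Order the pieces by strip and then by row, and rank the points from $1$ to $N$ in this order. Draw a fresh threshold $\theta$ uniformly from $\{2,4,\dots,2^h\}$.

- A piece is *solitary* if it holds at least $\theta$ points, or a point whose rank is a multiple of $\lambda$. Each solitary piece becomes a box.
- Ignoring empty pieces, the other pieces form maximal runs within strips. The smallest rectangle containing a run becomes a *merged* box. It contains no rank divisible by $\lambda$, so it holds fewer than $\lambda$ points.

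The first and last pieces of a run are its *ends*. The *interior* of a merged box consists of the rows strictly between its ends. A solitary box has the same rows as its parent and inherits its interior. Boxes of level zero have empty interior.

For a point $p$ and $0\le j<J$, call $(p,j)$ *exceptional* if $p$ is outside the interior of its level $j$ box and its level $j+1$ box is merged.

**Lemma 2.** *All boxes and ends, with their counts, can be found using $O(s\ell/h)$ expected queries. The expected number of exceptional pairs is $O(sJ/h)$.*

**The corner distribution.** At the start of an epoch, define for each box $B$ of level less than $J$

$$\pi_B(a)=\mathbb E\big[N(B[a])\mid\text{data}\big]/N(B).$$

Generate a corner $q=(u,v)$ as follows. Choose the row $v$ with probability proportional to its row sum. Then choose the digits of $u$ in order, drawing digit $j+1$ from $\pi_B$, where $B$ is the level $j$ box containing $(u^{(j)},v)$. A piece outside all boxes of the next level is known to be empty, so this is well defined.

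Let $\nu$ be the law of $q$. It stays fixed throughout the epoch and has three properties.

- **(P1)** $\nu(B)=N(B)/N$ for every box. Inductively, a piece has mass $\mathbb E[N(B[a])\mid\text{data}]/N$, and the counts of the pieces in a box sum to its known count.
- **(P2)** Given $q\in B$, the coordinates $u$ and $v$ are independent. Indeed, the current box and the next digit determine the next box.
- **(P3)** If $B$ has nonempty interior, then given $q\in B$, the row $v$ is below the interior with probability at least $1/\lambda$, and likewise above it. For a merged box, this holds because each end has a known count of at least one. A solitary box inherits the law of $v$ from its parent, by (P2).

**Epochs.** Let $b=\lambda^5$ and $j_c=cJ/b$. For $0\le c<b$, define

$$Z_c(u,v)=N\big([u^{(j_c)},u^{(j_{c+1})})\times[0,v)\big),\qquad\text{so that}\qquad \sum_cZ_c(u,v)=N\big([0,u)\times[0,v)\big).\tag{6}$$

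In each box $B$ of level $j_c$, *mark* the lowest row. For $1\le i\le\lambda^{10}$, also mark the first row at which the distribution function of $v$ under $\nu(\cdot\mid B)$ reaches $i\lambda^{-10}$. The rows strictly between two consecutive marks have conditional mass at most $\lambda^{-10}$. The rows above the last mark have mass zero.

An epoch has $\lambda^{19}$ rounds, each with two steps.

1. *Greedy.* While some rectangle count has posterior entropy at least $h/8$ bits, query it.
2. *Pin.* For each $c<b$ and each box $B$ of level $j_c$, draw a fresh column $u'$ from $\nu(\cdot\mid B)$. Query $Z_c(u',v)$ at every mark $v$ of $B$.

The greedy step terminates because each of its queries shrinks the support of the posterior. Fix a prime $M$ with $\lambda<M<2\lambda$.

**Lemma 3.** *Condition on the data at the start of an epoch. There are guesses $\hat Z_c(q)$, determined by the data at its end, such that for an independent $q\sim\nu$,*

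$$\frac1b\sum_c\mathbb P\big(\hat Z_c(q)\not\equiv Z_c(q)\bmod M\big)\le10\lambda^{-4}.$$

**The final search.** After $\lambda^3$ epochs, choose one of them uniformly at random. Call a digit $a$ *heavy* for $B$ if $\pi_B(a)\ge\lambda^{-2}$ in that epoch, and *light* otherwise.

**Lemma 4.** *The expected number of pairs $(p,j)$ such that $p$ is in the interior of its level $j$ box, and digit $j+1$ of $p$ is light for that box, is at most $16sJ/\lambda$.*

The heavy digits of a box and the gaps around them form at most $2\lambda^2+1$ intervals. Build a binary search tree that first halves this list of intervals and then halves within an interval. Heavy digits have depth $O(h)$, and all digits have depth $O(\lambda)$.

For $j=0,\dots,J-1$, take each nonempty intersection of a row with a level $j$ strip. Find the next digits of its points using the tree of its box, visiting only occupied nodes and spending one query per node. This always recovers $X$.

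### A.2 Proof for Theorem 1

The boxes cost $O(s\ell/h)$ by Lemma 2. The pins cost at most
$$\lambda^3\cdot\lambda^{19}\cdot b\cdot s(\lambda^{10}+1)\le2s\lambda^{37}=O(s\ell/h).$$

Initially $H(X)\le s\ell$ bits. A greedy query lowers the expected posterior entropy by at least $h/8$, and no query raises it. The expected number of greedy queries over all epochs is therefore at most $8s\ell/h$.

In the final search, a pair $(p,j)$ costs $O(h)$ if its next digit is heavy and $O(\lambda)$ otherwise. A solitary piece has a known positive count, so its digit has $\pi_B\ge1/\lambda$ and is heavy. Hence every pair with a light digit is either exceptional or counted in Lemma 4. Since $J\lambda=\ell$, the expected cost of the final search is

$$O(sJh)+O(\lambda)\cdot O(sJ/h+sJ/\lambda)=O(s\ell/h).\qquad\blacksquare$$

### A.3 Proof for Lemma 2

At one level there are at most $s2^\lambda$ pieces. The total in an initial segment of their order costs two queries. Given $r\le s$ ranks, recursive halving finds the pieces containing them, together with the first and last ranks of those pieces. At depth $i$ it visits at most $\min\{2^i,r\}$ nodes, so it uses $O(r(1+\log(s2^\lambda/r)))$ queries.

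First locate all multiples of $\theta$. This finds every solitary piece, because $\theta$ divides $\lambda$. Next query the totals of the at most $w\le s/\lambda$ strips. The first and last ranks of every run are now known, and we locate them too. We have located $O(s/\theta)$ ranks at cost $O(s\lambda/\theta)$. Since $\mathbb E[1/\theta]\le1/h$, all $J$ levels cost $O(s\ell/h)$ in expectation.

We next count the points lying in ends at one level. An end holds fewer than $\theta$ points and is of one of two kinds.

*It is extreme in its strip, or adjacent to a piece holding a multiple of $\lambda$.* There are at most $2w+2s/\lambda\le4s/\lambda$ such ends. Since $\mathbb E\theta\le2\lambda/h$, they hold at most $8s/h$ points in expectation.

*It is adjacent to a piece with at least $\theta$ points.* The pieces are fixed before $\theta$ is drawn. Two consecutive nonempty pieces with sizes $z<z'$ contribute, in expectation, at most

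$$z\,\mathbb P(z<\theta\le z')\le\frac{z\,(1+\log(z'/z))}{h}\le\frac{2z'}h.$$

Each piece has at most two neighbors, so these contributions total at most $4s/h$.

Now let $(p,j)$ be exceptional. If $p$ has no merged box at a level at most $j$, charge the pair to $p$. Otherwise let $i\le j$ be the last such level. Interiors are inherited from level $i$ to level $j$, so $p$ lies in an end at level $i$. Charge the pair to $(p,i)$. Nothing is charged twice, because $j+1$ is the next level at which $p$ is in a merged box. The expected total is at most $s+12sJ/h$. $\blacksquare$

### A.4 Proof for Lemma 3

**Anti-concentration.** Let $U_c\in\mathbb Z_M$ be independent, and put $V=\sum_c(1-\max_z\mathbb P(U_c=z))$. We claim that

$$V\ge\lambda\quad\Longrightarrow\quad\max_z\mathbb P\Big(\sum_cU_c=z\Big)\le7\lambda^{-1/2}.\tag{7}$$

Generate each $U_c$ by drawing two independent copies and selecting one with a fair coin. The number $K$ of unequal pairs has mean at least $V$ and variance at most its mean. Chebyshev's inequality gives $\mathbb P(K<\lambda/2)\le4/\lambda$.

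Condition on the pairs, with nonzero differences $a_1,\dots,a_K$ and $K\ge\lambda/2$. By Fourier inversion, Hölder's inequality and the primality of $M$, every value of the sum has probability at most

$$\frac1M\sum_{\xi\in\mathbb Z_M}\prod_{i=1}^K\Big|\cos\frac{\pi\xi a_i}M\Big|\le\frac1M\sum_{\xi\in\mathbb Z_M}\Big|\cos\frac{\pi\xi}M\Big|^K\le\frac1M+\int_{\mathbb R}e^{-\pi^2Kz^2/2}\,dz\le\frac1M+\frac1{\sqrt K}.$$

Adding the two bounds proves (7).

**Rounding to marks.** For a corner $q=(u,v)$, let $v_c$ be the highest mark at most $v$ in its level $j_c$ box. Define
$$U_c(q)=Z_c(u,v_c)\bmod M.$$
This differs from $Z_c(q)\bmod M$ only if the box holds a point with row in $[v_c,v)$. Each point causes this only for $v$ in one gap between marks. Hence, for every possible $X$,

$$\nu\{q:U_c(q)\not\equiv Z_c(q)\text{ for some }c\}\le b\cdot\lambda\cdot\lambda^{-10}=\lambda^{-4}.\tag{8}$$

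**Pinning.** Let $H_t$ and $I_t$, in nats, refer to the posterior after the greedy step of round $t$, with $q$ held fixed. The index following the last round refers to the end of the epoch.

The vector $U_{<c}(q)=(U_0(q),\dots,U_{c-1}(q))$ depends on $q$ only through $(u^{(j_c)},v)$. Let $u'$ be the column pinned in round $t$ for the level $j_c$ box of $q$. By (P2), given $(u^{(j_c)},v)$ and the data before the pins, $u'$ has the same law as $u$. The pins reveal $U_c(u',v)$. Therefore

$$\mathbb E\,I_t\big(U_c(q);U_{<c}(q)\big)=\mathbb E\,I_t\big(U_c(u',v);U_{<c}(q)\big)\le\mathbb E\big[H_t(U_{<c}(q))-H_{t+1}(U_{<c}(q))\big].$$

Summed over $t$ and $c$, the right side telescopes to at most $b^2\ln M\le\lambda^{11}$. Some round $t$ thus satisfies

$$\mathbb E\sum_cI_t\big(U_c(q);U_{<c}(q)\big)\le\lambda^{-8}.\tag{9}$$

Fix this round. The sum in (9) is the relative entropy between the posterior law of $(U_c(q))_c$ and the product of its marginals. Let $\zeta(q)$ be the total variation distance between these laws, plus the posterior probability that $U_c(q)\not\equiv Z_c(q)$ for some $c$. Pinsker's inequality, Jensen's inequality and (8) give $\mathbb E\zeta(q)\le2\lambda^{-4}$.

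**Using the end of the greedy step.** At this moment the count in (6) has entropy less than $h/8$ bits. By Markov's inequality, with probability at least $1/2$ it takes a value of posterior probability at least $\lambda^{-1/4}$. There are at most $\lambda^{1/4}$ such values.

Define $V(q)$ from the posterior marginals of the $U_c(q)$, as in (7). If $V(q)\ge\lambda$, then

$$\tfrac12\le7\lambda^{-1/4}+\zeta(q),$$

which forces $\zeta(q)\ge1/4$ because $h\ge20$. Since $V(q)\le b$ always, we obtain $\mathbb EV(q)\le\lambda+4b\,\mathbb E\zeta(q)\le9\lambda$.

Let $\hat Z_c(q)$ be the posterior mode of $U_c(q)$ in round $t$. By (8), the average error probability is at most $9\lambda/b+\lambda^{-4}=10\lambda^{-4}$. $\blacksquare$

### A.5 Proof for Lemma 4

Fix an epoch, and let $\pi'_B$ be defined like $\pi_B$ from the data at its end. Take a box $B$ of level $j<J$ with nonempty interior, and choose $c$ with $j_c\le j<j_{c+1}$. Let $e_B$ be the $\nu(\cdot\mid B)$-mass of the corners at which $\hat Z_c$ is wrong modulo $M$.

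We construct a set $A_B$ of digits that has small $\pi_B$-mass and usually contains the light digits of all interior points. The construction is used only in the analysis and makes no queries.

Divide the light digits, in increasing order, into groups $G_1,\dots,G_r$ of $\pi_B$-mass in $[\lambda^{-2},2\lambda^{-2})$ and a remainder $G_{r+1}$ of smaller mass. From the marginals of $\nu(\cdot\mid B)$, independently draw:

- a column $u_i$ conditioned to have digit $j+1$ in $G_i$, for each $i\le r$;
- a row $v^-$ conditioned to be below the interior, and a row $v^+$ conditioned to be above it.

By (P2) and (P3), the $2r$ corners $(u_i,v^\pm)$ follow $\nu(\cdot\mid B)$ conditioned on disjoint events, each of mass at least $\lambda^{-3}$. So all their guesses are correct except with probability at most $\lambda^3e_B$.

For $1<i<r$, the alternating sum

$$Z_c(u_{i+1},v^+)-Z_c(u_{i+1},v^-)-Z_c(u_{i-1},v^+)+Z_c(u_{i-1},v^-)\tag{10}$$

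equals the number of points in

$$R_i=\big[u_{i-1}^{(j_{c+1})},u_{i+1}^{(j_{c+1})}\big)\times[v^-,v^+)\subseteq B.$$

This rectangle contains every interior point of $B$ whose digit is in $G_i$. Its count is at most $\lambda<M$, so the count vanishes modulo $M$ only if it is zero. Each point lies in at most two of the $R_i$, so at most $2\lambda$ of them are occupied.

Flag $G_i$ if (10), evaluated on the guesses, is nonzero modulo $M$. If more than $2\lambda$ groups are flagged, remove all flags. Let $A_B$ be the union of the flagged groups and those of $G_1,G_r,G_{r+1}$ that exist. Then

$$\pi_B(A_B)\le(2\lambda+3)\cdot2\lambda^{-2}\le5/\lambda.$$

When the $2r$ guesses are correct, $A_B$ contains every light digit of an interior point.

Given the data at the end of the epoch, $A_B$ is independent of $X$. The expected number of points of $B$ with digit in $A_B$ is therefore $\mathbb E[N(B)\pi'_B(A_B)]$. So $B$ contributes at most

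$$\mathbb E\Big[N(B)\big(\lambda^3e_B+5/\lambda+\mathrm{TV}(\pi'_B,\pi_B)\big)\Big]\tag{11}$$

to the quantity in the lemma. Sum (11) over boxes and levels. By (P1) and Lemma 3, the first terms total at most $10sJ/\lambda$. The second terms total at most $5sJ/\lambda$.

For the third terms, condition on the data used to build the boxes. Across epochs, $\pi_B$ is a martingale, so
$$\mathbb E\,\mathrm{KL}(\pi'_B\|\pi_B)=\mathbb E[H(\pi_B)-H(\pi'_B)].$$
These differences sum to at most $\ln2^\lambda\le\lambda$ over the $\lambda^3$ epochs. For a uniformly random epoch, Pinsker's and Jensen's inequalities give $\mathbb E\,\mathrm{TV}(\pi'_B,\pi_B)\le1/\lambda$. The third terms thus total at most $sJ/\lambda$. $\blacksquare$

## B Proof for Theorem 2

### B.1 Upper Bound

At each depth there are at most $2k$ careful counts: at most $k$ for bisection and $k$ for checks. By (3), all are correct except with probability $\delta/k$. Their repetitions cost

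$$\sum_i2k(r_i-1)=O\big((n/\mu^2)\log(k/\delta)\big),$$

so from now on we charge one unit per careful count.

If bisection is used alone, the remaining cost is $O(kD)$. This is $O(\Phi)$, because either $\mathrm{LL}(\kappa)=O(1)$, or $k\le\sqrt m$ and $D\le2d\log(m/k)$.

Otherwise, couple the search with an ideal run in which every careful count is correct. The two runs agree except with probability $\delta/k$. The ideal run always outputs $S$, since a nonnegative array with the right row sums and correct positive entries is correct everywhere. We bound its cost in three parts.

*Steps outside stages.* By (5), these and the initial counts cost
$$O\big(k(1+\log^+(m/k)+\ell)\big)=O(\Phi).$$

*Crowded blocks.* Resolving a crowded block costs at most $\ell$ per occupied sub-block at the end of the stage. In each stage, at most $k/\lambda$ of these sub-blocks are still crowded. Each target passes from a crowded block to an uncrowded one at most once. The total is at most $kD/\lambda+k\ell=O(kD/h)$.

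*Groups.* Every group except the last in its slab has at least $s/2$ targets or volume at least $sn/(2k)$. A stage therefore has at most $5k/s$ groups.

A single measurement inside a group estimates a count with variance at most $s/\rho\le1/s$. Some rounding in the group is wrong with probability at most $4ds\ell e^{-s/8}=O(1/h)$. By Theorem 1 and Markov's inequality, GRIP with exact answers exceeds $s\ell$ queries with probability $O(1/h)$. Checking costs at most $s$, and falling back to bisection costs at most $s\ell$. Each group thus costs $O(s\ell/h)$ in expectation. The at most $D/\ell$ stages cost $O(kD/h)$.

Finally, every run costs $O(kD)$ units. The event that the coupling fails adds only $O(D)=O(\Phi)$ to the expectation. $\blacksquare$

### B.2 Lower Bounds

Fix a valid algorithm with worst-case expected cost $T<\infty$.

**The noise term.** We use a change of measure in the style of [5]. Choose a uniformly random set $S'$ of size $k-1$ and a uniformly random cell $p\notin S'$. Then

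$$\mathrm{KL}(\mathbb P_{S'}\|\mathbb P_{S'\cup\{p\}})=\frac{\mu^2}2\,\mathbb E_{S'}\sum_t\frac{\mathbf 1\{p\in R_t\}}{|R_t|},$$

and the average of this quantity is at most $\mu^2T/(2(n-k+1))\le\mu^2T/n$.

The output is $S'$ with probability at least $3/4$ under $\mathbb P_{S'}$. Under $\mathbb P_{S'\cup\{p\}}$ its average probability is at most $\delta/k$, since omitting different targets gives disjoint errors. Data processing and Jensen's inequality yield

$$\frac{\mu^2T}{n}\ge\frac34\ln\frac k\delta-\ln2\ge\frac14\ln\frac k\delta.$$

**A counting principle.** Let $\mathcal S$ be a family of target sets. Suppose that, under every distribution on $\mathcal S$, every measurement carries at most $C\ge1$ bits about $S$. Fano's inequality and the chain rule give $CT\ge\frac34\log|\mathcal S|-1$. Also $T\ge1/2$, because the algorithm must distinguish the empty set from a singleton. Hence

$$T\ge\frac{\log|\mathcal S|}{4C}.\tag{12}$$

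**The second term.** Suppose $k\le m/2$. Divide the main diagonal into $k$ equal intervals and place one target in each. A rectangle meets the diagonal in an interval, so its count takes at most three values. By (12), $T=\Omega(k\log(m/k))$.

This settles the cases $d=1$ and $k<\sqrt m$, where the second term of $\Phi$ dominates the third. If $k\ge m$, the second term is $O(k)$ and is dominated by either form of the third. It remains to prove the third term when $k\ge\sqrt m$. Put $a=n/k$.

**The third term in the plane.** Let $\mathcal S$ consist of the sets with exactly one target in every dyadic rectangle of area $a$.

We first count these sets. A *binary net* on a $z\times z$ grid has one point in every dyadic rectangle of area $z$. After rows are merged in pairs, its left and right halves are nets of side $z/2$. Conversely, any two such nets can be combined, with two choices for each pair of rows. The number $f(z)$ of nets thus satisfies $f(z)=2^{z/2}f(z/2)^2$, and $\log f(z)=\frac z2\log z$.

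If $a\le m$, tile the grid with nets of side $a$. If $a>m$, use one net on a coarse $k\times k$ grid. Since $a\le k^3$, both cases give

$$\log|\mathcal S|\ge\frac k2\log\min\{k,a\}\ge\frac k6\log a.\tag{13}$$

Next fix a rectangle $R$ of height $Y$. Let $\omega$ be the largest power of two at most $\min\{m,\max\{1,a/Y\}\}$, and note that $\omega\ge a/m$. Split the horizontal side of $R$ into maximal dyadic intervals, with at most two of each length.

- An interval of length at least $a$ contributes the same count for all $S\in\mathcal S$.
- Over an interval with length in $[\omega,a)$, the grid is a stack of dyadic rectangles of area $a$. At most two are cut by $R$, so the contribution varies by at most two.
- All shorter intervals lie in two dyadic intervals of length $\omega$. If any exist, then $a/\omega\ge Y$. Hence $R$ meets at most two members of each of the two stacks, and these intervals contribute at most four targets.

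The second case involves at most $\min\{\log a,\,2+\log^+(|R|/a)\}$ lengths. So $|S\cap R|$ lies in an interval, depending only on $R$, of length

$$\Delta\le12+4\min\{\log a,\ \log^+(|R|/a)\}.$$

Counting values and using the capacity of the Gaussian channel, we see that a measurement carries at most

$$\min\Big\{\log(1+\Delta),\ \tfrac12\log\big(1+\mu^2\Delta^2/|R|\big)\Big\}$$

bits. The first expression is always $O(\mathrm{LL}(a))$. It is $O(\mathrm{LL}(\rho))$ if $|R|\le\mu^2$, since $\rho=\mu^2/a$. If $|R|=\tau\mu^2$ with $\tau>1$, then $\Delta^2/\tau=O((1+\log^+\rho)^2)$, and the second expression is $O(\mathrm{LL}(\rho))$.

We may therefore take $C=O(\mathrm{LL}(\kappa))$ in (12). With (13), this proves part 1.

The same family proves two claims from the main text. A dyadic rectangle has a count that is either fixed or in $\{0,1\}$. Together with the diagonal family, this gives the $\Omega(kD)$ bound of Section 3.1. When $k=m$, the members of $\mathcal S$ are permutation matrices, and each exact count has $O(\log k)$ possible values. This gives the lower bound for permutations. The matching upper bound follows from Appendix B.1 with $\mu=n$, since exact counts can simulate (1).

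**The third term for $d\ge3$.** We may assume that $m$ and $a$ exceed a large constant depending on $d$. Bounded $m$ is covered by $T\ge1/2$, and bounded $a$ by decreasing $k$ by a constant factor.

Tile the grid with cubes of side $z=\min\{m,a^2\}$. Put $K=z^d/a\ge\sqrt z$, and let $r$ be the least power of two at least $(\log z)^{d+1}$. Then $r\le K$.

A cube has at least $a^K$ subsets of size $K$. By a Chernoff bound, all but a fraction $(2z)^de^{-r/3}\le1/2$ of them have at most $2r$ points in every dyadic rectangle of volume $ar$. Classify these subsets by their counts in all such rectangles. Recording the counts takes at most

$$(1+\log z)^{d-1}(K/r)\log(2r+1)=o(K)$$

bits as $z\to\infty$. If $z<m$, also record the count on every axis-parallel line of the cube. This takes $dz^{d-1}\log(z+1)=o(K)$ bits, because then $K=z^{d-1/2}$.

Some class therefore has at least $a^{K/2}$ members. Let $\mathcal S$ be obtained by choosing one member of this class in each cube. Then $\log|\mathcal S|\ge\frac k2\log a$.

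A rectangle has a fixed count in every cube that contains none of its corners, since it meets such a cube in whole lines. In each of the at most $2^d$ other cubes, it splits into at most $(2\log z)^d$ dyadic rectangles. Those of volume at least $ar$ have fixed counts, and the others hold at most $2r$ targets each. The total count thus takes $(\log z)^{O(1)}$ values. Since $z\le a^2$, (12) applies with $C=O(\mathrm{LL}(a))$. This proves part 2. $\blacksquare$

## C Proof for Theorem 3

Each bisection step is one batch. A stage needs at most $\ell$ batches for crowded blocks, $s\ell$ for the parallel runs of GRIP, one for checks, and $\ell$ for bisection after failures. Hence $Q=O(sD)$, where we take $s=1$ if bisection is used alone. Appendix B.1 gives $\mathbb EW=O(\Phi)$. The stated cost now follows from Lemma 1 and (5).

For the last claim, note that $\log n=O(\log(2k)\log(2+m/k))$. When $g\le k^{1-\varepsilon}$, the additive term is therefore $O_\varepsilon(k\log(2+m/k))=O_\varepsilon(\Phi)$. $\blacksquare$

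### C.1 Proof for Lemma 1

Whether a measurement is the first to answer its request does not depend on its noise. The accepted answers therefore have the same law as in the batched algorithm.

Call every other measurement *wasted*. The private choice behind a measurement affects nothing until its result is posted. Condition on all results posted before that moment. The choice is still uniform among the requests that were open when the measurement started. Its probability of being wasted is thus the fraction of those requests that have been answered in the meantime.

Give a request weight $1/i$ if it is answered when $i$ requests of its batch are open. The fraction above is at most the total weight answered during the measurement. The measurements of one agent occupy disjoint time intervals, so each request is counted at most once per agent.

A batch of size $W_j$ has total weight at most $1+\ln W_j$. The expected number of wasted measurements is therefore at most

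$$\mathbb E\sum_{j=1}^{Q}g(1+\ln W_j)\le g(1+\ln g)\,\mathbb EQ+\mathbb EW,$$

where we used $g\ln(W_j/g)\le W_j$. Adding the $W$ accepted measurements completes the proof. $\blacksquare$
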